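\documentclass[10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}

\title{Proximal Langevin MCMC with a learned metric:\\ Sampling at the cost of convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from $p^*\propto e^{-f}$ on $\R^d$, where $f$ is $m$-strongly convex with condition number $\kappa$. We give an algorithm that reaches KL divergence $\varepsilon d$, and hence 2-Wasserstein error $\sqrt{2\varepsilon d/m}$, by solving $\mathrm{poly}(\log\kappa,\log d,1/\varepsilon)$ convex programs. Each program minimizes a few copies of $f$ plus a quadratic, and the algorithm uses only the minimizer and the Hessian there. No warm start is needed.

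At any fixed relative accuracy, accelerated optimization rates therefore carry over to sampling. If the Hessian of $f$ is $\rho$-Lipschitz and the mode is known, then $\Ot(\min\{\sqrt\kappa,\,1+(\rho\sqrt d/m^{3/2})^{2/7}\})$ second-order queries suffice. We prove a matching lower bound in high dimension, and matching bounds for oracles of every higher order. The reduction also samples a polytope, up to an entropy loss of $\varepsilon$ per coordinate, with polylogarithmically many quadratic programs.
\end{abstract}

\section{Introduction}
This paper is about the cost of drawing a sample from
\[
p^*(x)\propto e^{-f(x)},\qquad x\in\R^d,
\]
when $f$ is $L$-smooth and $m$-strongly convex and $\kappa=L/m$ is large. The length scale of such a distribution is $\sqrt{d/m}$, and we ask for 2-Wasserstein error $\varepsilon\sqrt{d/m}$. Cheng, Chatterji, Bartlett and Jordan \cite{ccbj} proved that underdamped Langevin MCMC, started at the mode, attains this error in $\Ot(\kappa^2/\varepsilon)$ steps. They related their method to Nesterov acceleration, and asked for a better dependence on $\kappa$ and for lower bounds.

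Behind these questions is a more general one: \emph{does every speedup in convex optimization have a counterpart in sampling?} Momentum is only one such speedup. Newton, tensor and interior point methods minimize $f$ at a cost that depends at most logarithmically on $\kappa$. Finding the minimizer is not enough for sampling, however. On a thin cone, for example, the mass is pushed toward the wide end by the volume of the cross-sections, and this force does not weaken as the cone becomes thinner. A sampler has to account for the shortest length scales of $f$ even to locate $p^*$ at the longest one.

We show that, at fixed relative accuracy and with access to Hessians, the answer is yes in a black-box sense. Algorithm~\ref{alg} learns a metric and then runs Langevin MCMC on a Moreau envelope in that metric. Each of its steps is a convex program, and the number of steps is polylogarithmic in both $\kappa$ and $d$.

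\subsection{Related Work}
In the normalization above, the bound of \cite{ccbj} was improved to $\Ot(\kappa^{3/2}/\varepsilon)$ in \cite{drd} and to $\Ot(\kappa^{7/6}\varepsilon^{-1/3}+\kappa\varepsilon^{-2/3})$ in \cite{shenlee}. In total variation, \cite{pbps} uses $\Ot(\sqrt\kappa\,d^{1/4})$ gradients from a warm start, and \cite{openai} uses $d^{o(1)}$ queries when $\kappa=2$. First-order lower bounds are proved in \cite{querylb,zs}. The Hessian-based discretizations in \cite{dalalyan,drd} improve the dependence on $\varepsilon$ but remain polynomial in $\kappa$. Geometric random walks \cite{lv,kn,leevempala} avoid polynomial dependence on the conditioning and give total variation guarantees, but take polynomially many steps in $d$.

In optimization, the optimal second-order rate has exponent $2/7$ \cite{ms}, and the optimal rate of order $r$ has exponent $2/(3r+1)$ \cite{kg,chjjs}. The corresponding lower bounds are in \cite{ass,gkns}. We know of no earlier sampler that attains these rates. Nor do we know of an earlier reduction, valid for all smooth strongly convex $f$, that reaches a fixed relative accuracy with polylogarithmically many optimization calls.

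We borrow several ideas. Sampling by randomly perturbed optimization appears in \cite{pam,rto}, and Langevin MCMC on a Moreau envelope in \cite{dmp}. Our metric is modeled on the $\ell$-position of convex geometry, and we control it with Pisier's inequality \cite{pisier}; an earlier algorithmic use of this position is \cite{dv}. The log-determinant potential is familiar from online learning \cite{hak}. The decomposition of $p^*$ into localized pieces of small relative entropy follows \cite{eldan,elalaoui}, and the analysis of the Langevin steps follows \cite{dmm}. Our lower bound uses a randomly rotated chain of the kind used in optimization \cite{ws,ass}.

\subsection{Contributions}
Theorem~\ref{t:main} reduces sampling with KL error $\varepsilon d$ to $\Ot(\varepsilon^{-10})$ convex programs, each involving $\Ot(1/\varepsilon)$ copies of $f$. The main device is to run several copies together and to \emph{optimize} over their center of mass, so that only their differences are sampled. This leaves all long-distance travel to the optimizer. It also supplies the symmetry that Pisier's inequality requires.

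Theorems~\ref{t:upper} and~\ref{t:lower} determine, up to logarithms, the complexity of sampling in high dimension at fixed relative accuracy with an oracle of any order $r\ge2$. It equals the complexity of minimizing $f$ from distance $\sqrt{d/m}$, even if the minimizer is given. Corollary~\ref{c:polytope} treats polytopes.

\subsection{Organization of the Paper}
Section~\ref{s:results} states the algorithm and the results. Section~\ref{s:metric} analyzes the learned metric, and Section~\ref{s:disc} bounds the errors due to smoothing and to the Langevin steps. Section~\ref{s:proof} combines these bounds. The appendices contain elementary lemmas, the proofs of the remaining results, and the published results that we use.

\subsection{Notation and Definitions}
We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $C,c$ denote positive universal constants, and $C_r,c_r$ may depend on $r$. We set $\ell=\log(3\kappa d)$. The notation $\Ot$ hides powers of logarithms of the problem parameters.

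\subsubsection{Assumptions on $f$}
\begin{enumerate}[({A}1)]
\item The gradient of $f$ is $L$-Lipschitz.
\item The function $f$ is $m$-strongly convex. Its minimizer is denoted by $x^*$.
\end{enumerate}
Theorems~\ref{t:upper} and~\ref{t:lower} use one more assumption, for an integer $r\ge2$.
\begin{enumerate}[({A}1)]
\setcounter{enumi}{2}
\item The derivative $\nabla^rf$ is $\rho$-Lipschitz in operator norm.
\end{enumerate}
A \emph{query of order $r$} at $x$ returns $f(x),\nabla f(x),\dots,\nabla^rf(x)$. Derivatives of Lipschitz maps are understood almost everywhere; we evaluate them only at random points that have a density.

\subsubsection{Entropy and Wasserstein Distance}
For a density $q$, let $\Ent(q)=-\int q\log q$. We write $P_\#q$ for the image of $q$ under a map $P$. If $P$ is bi-Lipschitz, then $\Ent(P_\#q)=\Ent(q)+\E_q\log|\det\nabla P|$. Under (A2), Talagrand's inequality \cite{ov} gives
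\begin{equation}\label{e:talagrand}
W_2^2(q,p^*)\le\frac2m\KL(q\,\|\,p^*).
\end{equation}

\subsubsection{Replica Programs}
Fix an even integer $n\ge4$. For $x=(x_1,\dots,x_n)\in(\R^d)^n$ with average $\bar x$, let $\Pi x=(x_i-\bar x)_{i\le n}$. The range of the projection $\Pi$ is a subspace $E$ of dimension $D=(n-1)d$. The letter $Z$ always denotes a standard Gaussian vector in $E$, and $\xi$ one in $\R^d$. A $d\times d$ matrix acts on $(\R^d)^n$ block by block.

For a $d\times d$ matrix $A\succeq mI$ and $u\in E$, the \emph{replica program} is
\begin{equation}\label{e:program}
G_A(u)=\min_{x\in(\R^d)^n}\Big\{\sum_{i=1}^nf(x_i)+\frac12\|A^{1/2}\Pi x-u\|^2\Big\}.
\end{equation}
Let $x^A(u)$ be its minimizer. Then $\nabla G_A(u)=u-A^{1/2}\Pi x^A(u)$. We extend $\nabla^2G_A(u)$ by zero on $E^\perp$ and view it as an $n\times n$ array of $d\times d$ blocks. To \emph{solve} the program means to compute $x^A(u)$ and $\nabla^2G_A(u)$. If $f$ is $C^2$, the second task needs only the Hessians of $f$ at the minimizer, because implicit differentiation gives
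\begin{equation}\label{e:hessian}
\nabla^2G_A(u)=\Pi-A^{1/2}\Pi\,(H+A\Pi)^{-1}\,\Pi A^{1/2},\qquad H=\mathrm{diag}\big(\nabla^2f(x_i^A(u))\big)_{i\le n}.
\end{equation}

\section{Results}\label{s:results}
\subsection{Algorithm}
Algorithm~\ref{alg} has one free parameter, the number $n$ of copies. The others are
\begin{equation}\label{e:params}
T=\lceil n^2\log(\kappa n)\rceil,\qquad S=\lceil T^2\ell\rceil,\qquad N=\lceil n^6T^2\ell^2\rceil.
\end{equation}
The first loop enlarges the metric in directions where the average curvature is still large. The second loop is Langevin MCMC on $G_B$ with step size $1/n$. All random draws are independent.

\begin{algorithm}[t]
\caption{Proximal Langevin MCMC with a learned metric}\label{alg}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{Parameters $m,L,n$ and a solver for \eqref{e:program}}
Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and set $A_0=mI$\;
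\For{$t=0,\dots,\tau-1$}{
Draw $Z_1,\dots,Z_S$ and set $\hat J_t=\frac{n}{(n-1)S}\sum_{j=1}^S[\nabla^2G_{A_t}(Z_j)]_{11}$\;
$A_{t+1}=A_t+A_t^{1/2}\hat J_t^{\,2}A_t^{1/2}$\;
}
Draw $\sigma$ uniformly from $\{1,\dots,N\}$ and set $B=n^2A_\tau$, $u_0=0$\;
\For{$k=0,\dots,\sigma-1$}{
Draw $Z$ and set $u_{k+1}=u_k-\frac1n\nabla G_B(u_k)+\sqrt{2/n}\,Z$\;
}
\Output{$x_1^B(u_\sigma)+\xi/\sqrt{nL}$}
\end{algorithm}

\subsection{Main Result}
\begin{theorem}\label{t:main}
Assume (A1) and (A2), and let $\hat p$ be the law of the output of Algorithm~\ref{alg}. Then
\[
\KL(\hat p\,\|\,p^*)\le\frac{C\,d\log^2(3\kappa d)}{n}.
\]
In particular, for $\varepsilon\in(0,1]$, a choice $n=\mathcal O(\ell^2/\varepsilon)$ gives
\[
\KL(\hat p\,\|\,p^*)\le\varepsilon d,\qquad W_2(\hat p,p^*)\le\sqrt{2\varepsilon d/m},
\]
and the algorithm solves at most $TS+N+1\le\varepsilon^{-10}\,\mathrm{polylog}(3\kappa d/\varepsilon)$ replica programs.
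\end{theorem}

\begin{remark}
The guarantee is an error per coordinate. Taking $\varepsilon$ of order $1/d$ gives small total variation error, but at a cost that is not competitive with existing methods. The improvement is in the joint dependence on $\kappa$ and $d$ at a given relative accuracy. We have not optimized the powers of $1/\varepsilon$ or of the logarithms.
\end{remark}

\subsubsection{Result with Higher-Order Oracles}
Suppose that we know a point $x^{(0)}$ with $\|x^{(0)}-x^*\|\le\cD$. Define the condition number of order $r$ by
\[
\kappa_r=\frac\rho m\Big(\frac dm+\cD^2\Big)^{(r-1)/2}.
\]

\begin{theorem}[Proved in Appendix~\ref{a:upper}]\label{t:upper}
Assume (A1)--(A3), let $\varepsilon\in(0,1]$, and put $\ell'=\ell+\log(1+\kappa_r)+\log(1+m\cD^2)$. There is an algorithm with $W_2(\hat p,p^*)\le\varepsilon\sqrt{d/m}$ whose expected number of queries of order $r$ is at most
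\[
C_r\,(2\ell'/\varepsilon)^{C}\,\min\Big\{\sqrt\kappa,\ 1+\kappa_r^{2/(3r+1)}\Big\}.
\]
\end{theorem}

\begin{theorem}[Proved in Appendix~\ref{a:lower}]\label{t:lower}
Fix $r,d,m,L,\rho$ and take $\cD=0$. Suppose that a randomized algorithm achieves $W_2(\hat p,p^*)\le\frac1{400}\sqrt{d/m}$ for every $f$ that satisfies (A1)--(A3) and has $x^*=0$. Then for some such $f$ its expected number of queries is at least
\[
c_r\min\Big\{\sqrt\kappa,\ \kappa_r^{2/(3r+1)},\ \big(d/\log(2d)\big)^{1/3}\Big\}-1.
\]
This $f$ is smooth, and the bound holds even if a query returns its derivatives of all orders.
\end{theorem}

\begin{remark}
For fixed $\varepsilon\le1/400$, the two bounds agree up to logarithms whenever the last term in the minimum is not the smallest. For example, let $r=2$, $m=\rho=1$ and $d^{2/7}\le\kappa\le d^{\mathcal O(1)}$. The complexity of sampling with a known mode is then $\tilde\Theta(d^{1/7})$.
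\end{remark}

\subsubsection{Result for Polytopes}
Since $\kappa$ enters Theorem~\ref{t:main} only through its logarithm, hard constraints can be replaced by steep penalties at little cost.

\begin{corollary}[Proved in Appendix~\ref{a:polytope}]\label{c:polytope}
Let $\mathcal P\subset\R^d$ be a polytope with $M$ facets that contains the unit ball and lies in the ball of radius $R$ about the origin. For $\varepsilon\in(0,1]$, one can draw a point of $\mathcal P$ whose law satisfies $\KL(\hat p\,\|\,\mathrm{Unif}(\mathcal P))\le\varepsilon d$ by solving $\varepsilon^{-10}\,\mathrm{polylog}(MR/\varepsilon)$ convex quadratic programs and linear systems. Each has $\Ot(M/\varepsilon)$ variables and constraints.
\end{corollary}

\section{Analysis of the Learned Metric}\label{s:metric}
The algorithm commutes with translations and dilations. From here on we therefore assume that
\[
m=1,\qquad L=\kappa,\qquad x^*=0,\qquad f(0)=0.
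\]
By Lemma~\ref{l:basic} in Appendix~\ref{a:basic}, there is a symmetric $d\times d$ matrix $J_A$ with $\E\nabla^2G_A(Z)=J_A\Pi$.

A good metric $A$ must meet two competing requirements. It must be large enough to resolve the thin directions of $p^*$, which we measure by $\tr J_A$. It must also be small enough that $p^*$ is not too spread out. To measure this, let $K=\{f\le d\}$ and define
\[
h(v)=\max_{z\in K}\langle v,z\rangle,\qquad \|v\|_K=h(v)+h(-v),\qquad w(A)=\big(\E\|A^{1/2}\xi\|_K^2\big)^{1/2}.
\]
The set $K$ is a convex body with the origin in its interior, so $\|\cdot\|_K$ is a norm and $0\le h\le\|\cdot\|_K$. By adding independent Gaussian vectors, we see that $w$ is nondecreasing and subadditive on positive semidefinite matrices.

\begin{theorem}\label{t:metric}
Let $W=T\ell\sqrt n$. Then $I\preceq A_\tau\preceq(1+T\kappa)I$, and
\[
\E\tr J_{A_\tau}\le\frac{Cd}n,\qquad \E\,w(A_\tau)\le CWd.
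\]
The same holds if each matrix $\nabla^2G_{A_t}(Z_j)$ is replaced by a symmetric operator on $E$ that is within $1/T$ of it and obeys the bounds in Lemma~\ref{l:basic}(b).
\end{theorem}

The proof rests on the following bound for a single update. Its right-hand side does not depend on $A$ or on $\kappa$.

\begin{lemma}[Width of an Update]\label{l:width}
For every $A\succeq I$, we have $w(A^{1/2}J_A^2A^{1/2})\le C\ell d\sqrt n$.
\end{lemma}
\begin{proof}
Let $x=x^A(Z)$. By Lemma~\ref{l:basic}(a), $\nabla f(x_i)=A^{1/2}\nabla_iG_A(Z)$ and these $n$ vectors sum to zero. Define
\[
V(Z)=\sum_{i\le n/2}\nabla f(x_i)=-\sum_{i>n/2}\nabla f(x_i).
\]
Then
\[
\|V(Z)\|_K\overset{(i)}{\le}\sum_{i=1}^nh(\nabla f(x_i))
\overset{(ii)}{\le}nd+\sum_{i=1}^n\langle\nabla f(x_i),x_i\rangle
\overset{(iii)}{=}nd+\langle\nabla G_A(Z),Z-\nabla G_A(Z)\rangle\le nd+\frac{\|Z\|^2}4.
\]
In $(i)$ we apply the subadditivity of $h$ to the first expression for $V$ and to the second expression for $-V$. In $(ii)$ we use $\langle\nabla f(x_i),z-x_i\rangle\le f(z)-f(x_i)\le d$ for $z\in K$. In $(iii)$ we replace $x_i$ by $x_i-\bar x$ and use $A^{1/2}\Pi x=Z-\nabla G_A(Z)$. It follows that $(\E\|V(Z)\|_K^2)^{1/2}\le2nd$.

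The linear part of $V$ is $(\E\nabla V)Z=A^{1/2}J_A\sum_{i\le n/2}Z_{(i)}$, where $Z_{(i)}$ is the $i$th block of $Z$. The last sum has law $\mathcal N(0,\frac n4I)$. Pisier's inequality (Theorem~\ref{t:pisier}) now gives
\[
\frac{\sqrt n}2\,w(A^{1/2}J_A^2A^{1/2})\le C\log(2d)\cdot2nd.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:metric}]
For the analysis, run the first loop for all $t<T$ and draw $\tau$ afterwards. Write $J_t=J_{A_t}$.

\textbf{Step 1:} Lemma~\ref{l:basic}(b) gives $0\preceq\hat J_t\preceq\kappa(\kappa I+A_t)^{-1}$. Hence $\hat J_t^2\preceq\hat J_t\preceq\kappa A_t^{-1}$, and so $A_t\preceq A_{t+1}\preceq A_t+\kappa I$. By Lemma~\ref{l:hoeffding} and the choice of $S$,
\begin{equation}\label{e:estimate}
\E\big[\|\hat J_t-J_t\|\ \big|\ A_t\big]\le C/T.
\end{equation}
The perturbation allowed in the statement adds at most $2/T$ to this bound.

\textbf{Step 2:} We have $\det A_{t+1}=\det A_t\cdot\det(I+\hat J_t^2)$, and $\log(1+\lambda)\ge\lambda/2$ on $[0,1]$. Therefore
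\[
\frac12\sum_{t<T}\tr\hat J_t^2\le\log\det A_T\le d\log(1+T\kappa).
\]
By the Cauchy--Schwarz inequality and the choice of $T$,
\[
\frac1T\sum_{t<T}\tr\hat J_t\le d\sqrt{\frac{2\log(1+T\kappa)}T}\le\frac{Cd}n.
\]
Together with \eqref{e:estimate}, this bounds $\E\tr J_{A_\tau}$.

\textbf{Step 3:} Subadditivity, the triangle inequality and monotonicity give
\[
w(A_{t+1})\le w(A_t)+w(A_t^{1/2}J_t^2A_t^{1/2})+\|\hat J_t-J_t\|\,w(A_t).
\]
By Lemma~\ref{l:width} and \eqref{e:estimate}, $\E w(A_{t+1})\le(1+C/T)\E w(A_t)+C\ell d\sqrt n$. The body $K$ lies in the ball of radius $\sqrt{2d}$, so $w(A_0)\le3d$. Iterating at most $T$ times completes the proof.
\end{proof}

\section{Smoothing and Discretization Analysis}\label{s:disc}
In this section we fix $A\succeq I$ and put $B=n^2A$. For $y,u\in E$ and $s\in\{1,2\}$, define
\[
F(y)=\min_{\mu\in\R^d}\sum_{i=1}^nf(\mu+y_i),\qquad g_0(u)=F(B^{-1/2}u),\qquad g_s(u)=\min_{v\in E}\Big\{g_0(v)+\frac{\|v-u\|^2}{2s}\Big\}.
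\]
Thus $g_s(u)=G_{B/s}(u/\sqrt s)$. These functions are strongly convex, vanish at the origin, and satisfy $0\le g_2\le g_1\le g_0$. For $s\in\{0,1,2\}$, let
\[
\varphi_s=\log\int_Ee^{-g_s},\qquad \nu_s=e^{-g_s-\varphi_s},\qquad \cF_s(q)=\E_qg_s-\Ent(q).
\]
Then $\KL(q\,\|\,\nu_s)=\cF_s(q)+\varphi_s$ and $\varphi_0\le\varphi_1\le\varphi_2$. The letter $q$ denotes a density on $E$ with finite entropy and second moment.

The algorithm runs on $g_1$, whereas the distribution that we want is $\nu_0$. The two are linked by the proximal map $P_s(u)=u-s\nabla g_s(u)$, which is the minimizer in the definition of $g_s$. By Lemma~\ref{l:basic}(b), the eigenvalues of $s\nabla^2g_s$ lie in $[0,\kappa/(1+\kappa)]$, so $P_s$ is bi-Lipschitz. On this interval, convexity gives $-\log(1-\lambda)\le2\log(1+\kappa)\lambda\le2\ell\lambda$. Since $g_0(P_su)\le g_s(u)$, a change of variables yields
\begin{equation}\label{e:push}
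\KL\big((P_s)_\#q\,\|\,\nu_0\big)\le\cF_s(q)+\varphi_0+2s\ell\,\E_q\Delta g_s.
\end{equation}

\begin{theorem}[Smoothing Error]\label{t:smooth}
For every $q$,
\[
\KL\big((P_1)_\#q\,\|\,\nu_0\big)\le7\ell\,\big(\cF_1(q)+\varphi_2\big).
\]
Moreover, $\varphi_2-\varphi_0\le4\ell\,(20d+3n\tr J_A)$.
\end{theorem}
\begin{proof}
\textbf{Step 1:} Let $\Gamma=\cF_1(q)+\varphi_2$, and consider the expanding map $Q(u)=u+(\sqrt2-1)\nabla g_1(u)$. Because $Q(u)-P_1(u)=\sqrt2\,\nabla g_1(u)$, we have
\[
g_2(Qu)\le g_0(P_1u)+\tfrac12\|\nabla g_1(u)\|^2=g_1(u).
\]
Consequently
\[
0\le\KL(Q_\#q\,\|\,\nu_2)\le\Gamma-\E_q\log\det\big(I+(\sqrt2-1)\nabla^2g_1\big)\le\Gamma-\tfrac13\E_q\Delta g_1,
\]
where we used $\log(1+(\sqrt2-1)\lambda)\ge\lambda\log\sqrt2\ge\lambda/3$ on $[0,1]$. Substituting $\E_q\Delta g_1\le3\Gamma$ and $\varphi_0\le\varphi_2$ into \eqref{e:push} proves the first claim.

\textbf{Step 2:} Write $g=g_2$ and let $Y\sim\nu_2$. Integration by parts gives
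\[
\E\nabla g(Y)=0,\qquad\E\langle\nabla g(Y),Y\rangle=D,\qquad\E\Delta g(Y)=\E\|\nabla g(Y)\|^2.
\]
Apply \eqref{e:push} with $s=2$ and $q=\nu_2$. Its left-hand side is nonnegative and $\cF_2(\nu_2)=-\varphi_2$, so
\begin{equation}\label{e:fisher}
\varphi_2-\varphi_0\le4\ell\,\E\|\nabla g(Y)\|^2.
\end{equation}

\textbf{Step 3:} To bound \eqref{e:fisher}, we perturb $Y$ by a nearly Gaussian vector that costs little energy. Let $Z$ be independent of $Y$, and put
\[
U=Z-\nabla G_A(Z),\qquad Y'=(1-2/n)Y+U,\qquad j=(n-1)\tr J_A.
\]
Since $U=A^{1/2}\Pi x^A(Z)$, we have $g(nU)\le F(\Pi x^A(Z))\le G_A(Z)$. Lemma~\ref{l:basic}(d) then gives $\E g(nU)\le nd$. Both $Y'$ and $Y'+U$ are convex combinations of $Y$, $nU$ and $0$. Hence
\begin{equation}\label{e:up}
\E g(Y')\le\E g(Y)+d,\qquad \E g(Y'+U)\le\E g(Y)+2d.
\end{equation}
Put $e=\E\|\nabla g(Y')-\nabla g(Y)\|^2$. The function $g$ is convex and $1$-smooth, so
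\begin{equation}\label{e:down}
\E g(Y')\ge\E g(Y)+\E\langle\nabla g(Y),Y'-Y\rangle+\frac e2\ge\E g(Y)-2d+\frac e2.
\end{equation}
From \eqref{e:up}, \eqref{e:down} and convexity we obtain
\begin{equation}\label{e:two}
e\le6d,\qquad \E\langle\nabla g(Y'),U\rangle\le\E g(Y'+U)-\E g(Y')\le4d.
\end{equation}

\textbf{Step 4:} We now have
\begin{align*}
\E\Delta g(Y')&\overset{(i)}{\le}\E\tr\big[\nabla^2g(Y')\,(I-\nabla^2G_A(Z))\big]+j
\overset{(ii)}{=}\E\langle\nabla g(Y'),Z\rangle+j\\
&\overset{(iii)}{=}\E\langle\nabla g(Y'),U\rangle+\E\langle\nabla g(Y')-\nabla g(Y),\nabla G_A(Z)\rangle+j
\overset{(iv)}{\le}4d+\frac{6d+j}2+j.
\end{align*}
Here $(i)$ uses $\nabla^2g\preceq I$ and $\E\tr\nabla^2G_A(Z)=j$, and $(ii)$ is Gaussian integration by parts. In $(iii)$ we use that $\nabla g(Y)$ is centered and independent of $Z$. Inequality $(iv)$ follows from \eqref{e:two} and the bound $\E\|\nabla G_A(Z)\|^2\le j$ of Lemma~\ref{l:basic}(d).

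Finally, integration by parts in $Y$ gives $\E\langle\nabla g(Y),\nabla g(Y')\rangle=(1-2/n)\E\Delta g(Y')$. Since $\|a\|^2\le\|a-b\|^2+2\langle a,b\rangle$,
\[
\E\|\nabla g(Y)\|^2\le e+2\,\E\Delta g(Y')\le20d+3j.
\]
Inserting this in \eqref{e:fisher} proves the second claim.
\end{proof}

It remains to show that the Langevin steps make $\cF_1$ small. The bound on $w(A)$ does not by itself give $p^*$ a second moment of order $d$ in the metric $A$. We will instead split $p^*$ into pieces of small variance. The locations of the pieces are irrelevant, because $\Pi$ removes the center of mass.

\begin{theorem}[Langevin Error]\label{t:langevin}
Let $q_k$ be the law of $u_k$ in Algorithm~\ref{alg}, given $A_\tau=A$. Then
\[
\frac1N\sum_{k=1}^N\big(\cF_1(q_k)+\varphi_0\big)\le\frac{5\,w(A)}W+2\ell d.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1:} Let $X\sim p^*$, and for $v>0$ observe $O=\sqrt v\,A^{1/2}X+\xi$ with independent noise $\xi$. Let $p_O$ be the conditional law of $X$ given $O$, and put $\mathsf m(v)=\E\tr(A\,\mathrm{Cov}(p_O))$. Draw $X'$ from $p_O$ with fresh randomness, so that $X'\sim p^*$. The derivative of $\E[A^{1/2}X\mid O]$ with respect to $O$ is $\sqrt v\,\mathrm{Cov}(A^{1/2}X\mid O)$. Therefore
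\[
\sqrt v\,\mathsf m(v)\overset{(i)}{=}\E\langle A^{1/2}\xi,X'\rangle\overset{(ii)}{\le}\E\Big[\|A^{1/2}\xi\|_K\Big(1+\frac{f(X')}d\Big)\Big]\overset{(iii)}{\le}3w(A).
\]
Here $(i)$ is Gaussian integration by parts. Inequality $(ii)$ holds because $x/(1+f(x)/d)\in K$ by convexity, and $(iii)$ follows from the Cauchy--Schwarz inequality and Lemma~\ref{l:moments}. By Lemma~\ref{l:immse},
\[
\E\,\KL(p_O\,\|\,p^*)=\frac12\int_0^v\mathsf m(v')\,dv'\le3\sqrt v\,w(A).
\]

\textbf{Step 2:} Given $O$, draw $X_1,\dots,X_n$ independently from $p_O$, and let $q_O$ be the law of $B^{1/2}\Pi(X_1,\dots,X_n)$. By $g_1\le g_0$ and Lemma~\ref{l:center}(a),
\[
\cF_1(q_O)+\varphi_0\le\KL(q_O\,\|\,\nu_0)\le n\KL(p_O\,\|\,p^*)+\frac d2\log\kappa.
\]
The second moment of $q_O$, averaged over $O$, equals $n^2(n-1)\mathsf m(v)$.

\textbf{Step 3:} Apply Lemma~\ref{l:evi} with step size $1/n$ and comparison law $q_O$. Sum over $k$, use $u_0=0$, and average over $O$. This gives
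\[
\frac1N\sum_{k=1}^N\big(\cF_1(q_k)+\varphi_0\big)\le3n\sqrt v\,w(A)+\frac d2\log\kappa+d+\frac{3n^4w(A)}{2N\sqrt v}.
\]
Choose $\sqrt v=1/(nW)$ and note that $N\ge n^5W^2$ by \eqref{e:params}.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}
\begin{proof}
Condition on $A_\tau$ and $\sigma$. Let $Y=\Pi x^B(u_\sigma)=B^{-1/2}P_1(u_\sigma)$, and let $p_F\propto e^{-F}$ on $E$. The KL divergence is invariant under invertible linear maps, so Theorem~\ref{t:smooth} gives
\[
\KL\big(\law(Y)\,\|\,p_F\big)\le7\ell\Big(\cF_1(q_\sigma)+\varphi_0+4\ell\,(20d+3n\tr J_{A_\tau})\Big).
\]
We average over $\sigma$ using Theorem~\ref{t:langevin}, and then over $A_\tau$ using Theorem~\ref{t:metric}. The expectation of the right-hand side is at most $C\ell^2d$.

Put $X_i=x_i^B(u_\sigma)+\xi/\sqrt{n\kappa}$, with the same $\xi$ for every $i$. The quadratic term in \eqref{e:program} does not depend on $\bar x$. The average of $x^B(u_\sigma)$ is therefore the minimizer $\mu(Y)$ in the definition of $F(Y)$. Still conditionally on $(A_\tau,\sigma)$,
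\[
n\KL\big(\law(X_1)\,\|\,p^*\big)\overset{(i)}{\le}\KL\big(\law(X_1,\dots,X_n)\,\|\,(p^*)^{\otimes n}\big)\overset{(ii)}{\le}\KL\big(\law(Y)\,\|\,p_F\big)+d\log\kappa.
\]
Inequality $(i)$ uses the exchangeability of the $X_i$ and the superadditivity of KL divergence with respect to a product measure. Inequality $(ii)$ is Lemma~\ref{l:center}(b). The output is $X_1$, so convexity of the KL divergence yields $\KL(\hat p\,\|\,p^*)\le C\ell^2d/n$. The other claims follow from \eqref{e:talagrand} and \eqref{e:params}.
\end{proof}

\section{Conclusion}
At a fixed error per coordinate, strongly log-concave sampling reduces to polylogarithmically many convex programs. This transfers the optimal rates of second-order and higher-order optimization to sampling, and Theorem~\ref{t:lower} shows that the resulting rates cannot be improved in high dimension.

The main open question concerns accuracy. A reduction with $(1/\varepsilon)^{o(1)}$ overhead would give total variation guarantees from $d^{o(1)}$ convex programs when $\kappa$ is polynomial in $d$, and our argument does not provide one. It is also open whether the condition on the dimension in Theorem~\ref{t:lower} can be weakened. Finally, our metric is a dense matrix, and it would be useful to know when a sparse or structured metric suffices.

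\appendix
\section{Properties of Replica Programs}\label{a:basic}
We keep the normalization of Section~\ref{s:metric}.

\begin{lemma}\label{l:basic}
Let $A\succeq I$, $u\in E$ and $x=x^A(u)$.
\begin{enumerate}[(a)]
\item $\nabla f(x_i)=A^{1/2}\nabla_iG_A(u)$ for every $i$, and $\sum_i\nabla f(x_i)=0$.
\item $G_A$ is convex, $G_A\ge G_A(0)=0$, and $0\preceq\nabla^2G_A\preceq\kappa(\kappa I+A)^{-1}\Pi$.
\item The map $x^A$ is $1$-Lipschitz and $x^A(0)=0$.
\item $\E\nabla^2G_A(Z)=J_A\Pi$ for a symmetric $d\times d$ matrix $J_A$. Both $\E G_A(Z)$ and $\E\|\nabla G_A(Z)\|^2$ are at most $(n-1)\tr J_A\le nd$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=u-A^{1/2}\Pi x\in E$. The optimality condition in \eqref{e:program} is $\nabla f(x_i)=A^{1/2}a_i$. For $v,b\in E$, use $x+b$ as a competitor at $u+v$. Smoothness gives
\[
G_A(u+v)\le G_A(u)+\langle a,v\rangle+\frac\kappa2\|b\|^2+\frac12\|A^{1/2}b-v\|^2.
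\]
The minimum over $b$ of the last two terms is $\frac12\langle v,\kappa(\kappa I+A)^{-1}v\rangle$. Also, $G_A$ is convex as a partial minimum of a convex function. Hence $\nabla G_A(u)=a$, and (a) and (b) follow.

For (c), subtract the optimality conditions at two inputs that differ by $v$, and take the inner product with the difference $b$ of the minimizers. This gives $\|b\|^2+\|A^{1/2}\Pi b\|^2\le\langle v,A^{1/2}\Pi b\rangle$, so $\|b\|\le\|v\|/2$.

For (d), note that $G_A$ and the law of $Z$ are invariant under permutations of the blocks. The matrix $\E\nabla^2G_A(Z)$ thus has equal diagonal blocks and equal off-diagonal blocks. Its block rows sum to zero, so it has the form $J_A\Pi$. Since $G_A$ is convex and $1$-smooth with minimum $0$ at the origin, both $G_A(u)$ and $\|\nabla G_A(u)\|^2$ are at most $\langle\nabla G_A(u),u\rangle$. Finally, $\E\langle\nabla G_A(Z),Z\rangle=\E\Delta G_A(Z)=(n-1)\tr J_A$.
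\end{proof}

\begin{lemma}[Center of Mass]\label{l:center}
Let $p_F\propto e^{-F}$ on $E$, and let $\mu(y)$ attain the minimum that defines $F(y)$.
\begin{enumerate}[(a)]
\item For any random $X\in(\R^d)^n$, $\KL(\law(\Pi X)\,\|\,p_F)\le\KL(\law(X)\,\|\,(p^*)^{\otimes n})+\frac d2\log\kappa$.
\item If $Y\in E$ is independent of $\xi$ and $X_i=Y_i+\mu(Y)+\xi/\sqrt{n\kappa}$, then
\[
\KL(\law(X)\,\|\,(p^*)^{\otimes n})\le\KL(\law(Y)\,\|\,p_F)+d\log\kappa.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Use the volume-preserving coordinates $(y,c)\in E\times\R^d$ given by $x_i=y_i+\mu(y)+c/\sqrt n$. Then $\sum_if(x_i)=F(y)+\theta_y(c)$, where $\frac12\|c\|^2\le\theta_y(c)\le\frac\kappa2\|c\|^2$. Hence $z(y)=\int e^{-\theta_y}$ lies between $(2\pi/\kappa)^{d/2}$ and $(2\pi)^{d/2}$.

The $y$-marginal of $(p^*)^{\otimes n}$ is proportional to $z\,p_F$, so its ratio to $p_F$ lies in $[\kappa^{-d/2},\kappa^{d/2}]$. Part (a) now follows from the data processing inequality. The density of $\mathcal N(0,I/\kappa)$ is at most $\kappa^{d/2}e^{-\theta_y}/z(y)$, so part (b) follows from the chain rule for KL divergence.
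\end{proof}

\begin{lemma}\label{l:moments}
We have $\E_{p^*}f^2\le2d^2$ and $\E_{p^*}e^{f/2}\le2^d$.
\end{lemma}
\begin{proof}
By convexity, $0\le f(x)\le\langle\nabla f(x),x\rangle$. Integration by parts gives $\E f\le d$ and $\E f^2\le\E[f\langle\nabla f,x\rangle]=d\,\E f+d$. For the second claim, integrate $e^{-f(x)/2}\le e^{-f(x/2)}$.
\end{proof}

\section{Analysis with Higher-Order Oracles}\label{a:upper}
\begin{proof}[Proof of Theorem~\ref{t:upper}]
Choose $n=\mathcal O(\ell^2/\varepsilon^2)$ large enough that the bound $C\ell^2d/n$ is at most $\varepsilon^2d/8$. Run Algorithm~\ref{alg}, computing each minimizer to within distance $\eta$. Evaluate $\nabla G_A$ and \eqref{e:hessian} at the approximate minimizer.

\textbf{Step 1:} The Hessian of $f$ is $C_r(\kappa+\rho)$-Lipschitz. For $r=2$ this is (A3), and for $r>2$ it follows from the Landau--Kolmogorov inequality along lines. The right-hand side of \eqref{e:hessian} is increasing in $H$, so it obeys the bounds of Lemma~\ref{l:basic}(b) whenever $I\preceq H\preceq\kappa I$. On this set it is $1$-Lipschitz in $H$, by the resolvent identity and the bound $\|(H+A\Pi)^{-1}\Pi A^{1/2}\|\le1$. Thus Theorem~\ref{t:metric} applies if $C_r(\kappa+\rho)\eta\le1/T$. With an exact second loop and output step, Section~\ref{s:proof} and \eqref{e:talagrand} would then give $W_2$ error at most $\varepsilon\sqrt d/2$.

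\textbf{Step 2:} Couple the exact and approximate second loops through the same noise. The map $u\mapsto u-\nabla G_B(u)/n$ is nonexpansive, and each gradient has error at most $\|B\|^{1/2}\eta$. The iterates therefore differ by at most $N\|B\|^{1/2}\eta$. By Lemma~\ref{l:basic}(c), the outputs differ by at most $(1+N\|B\|^{1/2})\eta$. Since $\|B\|\le n^2(1+T\kappa)$ and $\rho\le\kappa_r$, we can make this at most $\varepsilon/2$, and meet the condition of Step 1, with $\log(1/\eta)\le C_r(\ell'+\log(1/\varepsilon))$.

\textbf{Step 3:} The objective in \eqref{e:program} is $1$-strongly convex. Its $r$th derivative is $\rho$-Lipschitz, because the quadratic term has constant Hessian and $\sum_i\|v_i\|^r\le\|v\|^r$. By Lemma~\ref{l:basic}(c), its minimizer is within the known distance $R_u=\sqrt n\,\cD+\|u\|$ of $(x^{(0)},\dots,x^{(0)})$. One query to this objective costs $n$ queries to $f$. By Theorem~\ref{t:opt}, one program therefore costs at most
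\[
C_r\,n\,\min\Big\{\sqrt\kappa,\ 1+(\rho R_u^{r-1})^{2/(3r+1)}\Big\}\log(2+\kappa R_u/\eta)
\]
queries. In the first loop, $\E\|u\|^2\le nd$. In the exact second loop, nonexpansiveness gives $\E\|u_k\|^2\le2Nd$, and the approximate iterates are within distance $1$ of the exact ones. Hence $\E R_u^2\le CN(d+\cD^2)$. The power of $R_u$ above is $2(r-1)/(3r+1)<1$. Taking expectations and multiplying by $TS+N+1$ proves the theorem.
\end{proof}

\section{Lower Bound}\label{a:lower}
The hard potential contains a chain of hidden directions, which is slack at the minimizer. Entropy pushes a typical sample away from the origin, and this pulls on the whole chain.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take $m=1$. Let $k$ be the largest even integer that is at most $c_r'$ times the minimum in the theorem, where $c_r'$ is small. We may assume $k\ge2$. Then $d\ge C_0k^3\log(2k)$, with $C_0$ as large as we wish. We show that $k/8$ expected queries do not suffice.

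\textbf{Step 1 (construction):} Fix a smooth $\psi$ that vanishes on $(-\infty,1]$, with $0\le\psi''\le1$ everywhere and $\psi''=1$ on $[2,\infty)$. Then $\frac12(a-2)_+^2\le\psi(a)\le\frac12a_+^2$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[5,\infty)$. For orthonormal $v_1,\dots,v_k\in\R^d$ and $z\in\R^d$, put
\[
\delta=\frac1{320k^{3/2}},\qquad t_0=\frac{\|z\|}{4\sqrt k},\qquad t_j=\langle v_j,z\rangle,\qquad \Psi(z)=\frac1k\sum_{j=1}^k\psi\Big(\frac{t_{j-1}-t_j}\delta\Big).
\]
Define
\[
\Phi(z)=\tfrac12\|z\|^2+\chi(\|z\|)\Psi(z)+C_1k^2\,\psi(\|z\|-2),\qquad f(x)=d\,\Phi(x/\sqrt d).
\]

The function $\Psi$ is convex, since $\psi$ is convex and nondecreasing. It is smooth, since it vanishes for $\|z\|\le\delta/2$. For each $i\ge2$,
\begin{equation}\label{e:derivs}
\|\nabla^i\Psi\|\le C_i/(k\delta^i).
\end{equation}
For the terms $j\ge2$, this follows from $\sum_j\langle v_{j-1}-v_j,e\rangle^2\le4\|e\|^2$. The term $j=1$ is a function of $z'=z/\delta$ supported in $\|z'\|\ge1/2$. There the factor $\psi'$ is at most $2\|z'\|$, and the $i$th derivative of the norm is at most $C_i\|z'\|^{1-i}$, so the chain rule gives the bound.

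In particular, $\Psi$ and its first two derivatives are at most $Ck^2$ on $\|z\|\le5$. The function $\psi(\|z\|-2)$ is convex, and its Hessian is at least $cI$ on $4\le\|z\|\le5$. For a large universal $C_1$, it follows that $I\preceq\nabla^2\Phi\preceq Ck^2I$. By \eqref{e:derivs}, $\|\nabla^{r+1}\Phi\|\le C_rk^{(3r+1)/2}$. Thus $f$ satisfies (A1)--(A3) if $c_r'$ is small, and its minimum is $f(0)=0$.

\textbf{Step 2 (typical samples):} Let $z=X/\sqrt d$ with $X\sim p^*$. By Lemma~\ref{l:moments}, $\Phi(z)\le2$ except with probability $(2/e)^d$.

Next we show that $\|z\|$ is not small. The law of $z$ is proportional to $e^{-d\Theta}\gamma$, where $\gamma=\mathcal N(0,I/d)$ and $\Theta=\Phi-\frac12\|\cdot\|^2\ge0$. Let $\gamma'$ be the law of $\xi/\sqrt d+k^{-1/2}\sum_jv_j$, so that $\KL(\gamma'\,\|\,\gamma)=d/2$. Under $\gamma'$, we have $\E(t_{j-1}-t_j)^2=2/d$ for $j\ge2$. Both $(t_0-t_1)_+$ and $(\|z\|-2)_+$ are at most $(\|\xi\|/\sqrt d-1)_++|\langle v_1,\xi\rangle|/\sqrt d$, which has second moment at most $C/d$. Hence $\E_{\gamma'}\Theta\le Ck^3/d\le1/2$, and Jensen's inequality gives $\E_\gamma e^{-d\Theta}\ge e^{-d}$. By the Gaussian small ball bound,
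\[
\mathbb P(\|z\|\le1/10)\le e^d\,(\sqrt e/10)^d\le2^{-d}.
\]

With probability at least $3/4$, we therefore have $1/10\le\|z\|\le2$ and $\Psi(z)\le2$. The last inequality and the Cauchy--Schwarz inequality give $\sum_j(t_{j-1}-t_j)_+\le4k\delta=1/(80\sqrt k)$. Since $t_0\ge1/(40\sqrt k)$, the point $z$ then lies in
\[
\mathcal A=\big\{z:\ \|z\|\le2\ \text{ and }\ t_j\ge1/(80\sqrt k)\text{ for all }j\big\}.
\]

\textbf{Step 3 (the algorithm):} Rescale all queries by $1/\sqrt d$ and regard the output as one last query. Draw $(v_j)$ uniformly among orthonormal families. Consider a modified run in which query $i\le k/2+1$ is answered with only the terms $j\le i$ of $\Psi$. In that run, query $z_i$ is a function of the algorithm's randomness and of $v_1,\dots,v_{i-1}$. Given these, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By concentration on the sphere, except with probability $2k^2e^{-cd\delta^2}\le1/4$, every such query satisfies
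\[
\|z_i\|>5\qquad\text{or}\qquad|\langle v_j,z_i\rangle|<\delta/2\ \text{ for all }j\ge i.
\]
On this event the omitted terms vanish near each query, so the modified and true runs agree by induction.

Suppose that the expected number of queries is at most $k/8$ for every $f$. Then the true run makes at most $k/2$ queries with probability at least $3/4$. Hence, for some choice of $(v_j)$, the output lies with probability at least $1/2$ in
\[
\mathcal B=\big\{z:\ \|z\|>5\ \text{ or }\ |t_j|<\delta/2\text{ for all }j>k/2\big\}.
\]
The distance between $\mathcal A$ and $\mathcal B$ is at least $\sqrt{k/2}\,\big(1/(80\sqrt k)-\delta/2\big)\ge1/160$. Every coupling gives $\mathcal A\times\mathcal B$ probability at least $1/4$. Thus $W_2(\hat p,p^*)\ge\sqrt d/320$, which contradicts the assumed accuracy.
\end{proof}

\section{Sampling from Polytopes}\label{a:polytope}
\begin{proof}[Proof of Corollary~\ref{c:polytope}]
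Write $\mathcal P=\{x:\langle a_j,x\rangle\le1,\ j\le M\}$ with $\|a_j\|\le1$, and note that $M>d$. Apply Theorem~\ref{t:main} to
\[
f(x)=\frac{\varepsilon\|x\|^2}{2R^2}+\frac\lambda2\sum_{j=1}^M(\langle a_j,x\rangle-1)_+^2,\qquad \kappa=1+\lambda MR^2/\varepsilon.
\]
With slack variables, \eqref{e:program} is a convex quadratic program. Its minimizer is piecewise affine in $u$. For almost every $u$, formula \eqref{e:hessian} holds with $H$ computed from the strictly violated constraints.

Let $X$ be the output. Since $f\ge0$ everywhere and $f\le\varepsilon/2$ on $\mathcal P$,
\[
\Ent(X)\ge\log\int e^{-f}-\varepsilon d\ge\log\mathrm{vol}(\mathcal P)-\tfrac32\varepsilon d.
\]
The Donsker--Varadhan inequality and Lemma~\ref{l:moments} give $\E f(X)\le2(\varepsilon d+d\log2)\le4d$. Hence $\E\|X\|^2\le8dR^2/\varepsilon$, and the event $X\notin(1+\varepsilon)\mathcal P$ has probability $\beta\le8d/(\lambda\varepsilon^2)$. On that event, let $X'$ be uniform in the unit ball. Otherwise let $X'=X/(1+\varepsilon)$.

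Conditioning on whether the event occurs lowers the entropy of $X$ by at most $\beta\log(e/\beta)$. On the event, the conditional entropy is at most $\frac d2\log(CR^2/(\varepsilon\beta))$, by comparison with a Gaussian of the same second moment. The unit ball has volume at least $d^{-d/2}$. By concavity of entropy,
\[
\Ent(X')\ge\Ent(X)-\varepsilon d-C\beta d\log\frac{CdR}{\varepsilon\beta}.
\]
For $\lambda=(CdR/\varepsilon)^{C}$, the last term is at most $\varepsilon d/2$. Therefore $\KL(\law(X')\,\|\,\mathrm{Unif}(\mathcal P))\le3\varepsilon d$. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof.
\end{proof}

\section{Technical Results}
The first result is the bound on the Gaussian $K$-convexity constant. By integration by parts, $(\E\nabla V(Z))Z$ is the projection of $V(Z)$ onto the linear functions of $Z$.

\begin{theorem}[Pisier's inequality; Chapter 2 of \cite{pisier}]\label{t:pisier}
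Let $|\cdot|$ be any norm on $\R^d$, let $Z$ be a standard Gaussian vector of any finite dimension, and let $V$ be a Lipschitz map into $\R^d$. Then
\[
\big(\E\,|(\E\nabla V(Z))Z|^2\big)^{1/2}\le C\log(2d)\,\big(\E\,|V(Z)|^2\big)^{1/2}.
\]
\end{theorem}

\begin{lemma}[Matrix Hoeffding inequality \cite{tropp}]\label{l:hoeffding}
If $M_1,\dots,M_S$ are i.i.d.\ symmetric $d\times d$ matrices with $0\preceq M_j\preceq I$, then $\E\|S^{-1}\sum_jM_j-\E M_1\|\le C\sqrt{\log(2d)/S}$.
\end{lemma}

\begin{lemma}[\cite{gsv}]\label{l:immse}
Let $X$ have finite second moment, and let $O_v=\sqrt vX+\xi$ with $\xi$ independent of $X$. The mutual information satisfies $I(X;O_v)=\frac12\int_0^v\E\tr\mathrm{Cov}(X\mid O_{v'})\,dv'$.
\end{lemma}

The next inequality is from \cite{dmm}. We recall its proof because we use it with an arbitrary comparison law.

\begin{lemma}\label{l:evi}
Let $g$ be convex and $1$-smooth on $\R^D$, let $\cF(q)=\E_qg-\Ent(q)$, and let $\delta\in(0,1]$. Let $q'$ be the law of $u-\delta\nabla g(u)+\sqrt{2\delta}\,Z$, where $u\sim q$ is independent of $Z$. If $q$ and $\tilde q$ are any laws with finite second moments, then
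\[
\cF(q')-\cF(\tilde q)\le\frac{W_2^2(q,\tilde q)-W_2^2(q',\tilde q)}{2\delta}+\delta D.
\]
\end{lemma}
\begin{proof}
Let $u^+=u-\delta\nabla g(u)$ have law $q^+$. Convexity and smoothness give $2\delta(g(u^+)-g(v))\le\|u-v\|^2-\|u^+-v\|^2$ for every $v$. Integrating against an optimal coupling of $q$ and $\tilde q$ yields
\[
2\delta\,(\E_{q^+}g-\E_{\tilde q}g)\le W_2^2(q,\tilde q)-W_2^2(q^+,\tilde q).
\]
Adding the noise raises the mean of $g$ by at most $\delta D$. The evolution variational inequality for the heat flow \cite[Chapter 11]{ags} gives $2\delta(\Ent(\tilde q)-\Ent(q'))\le W_2^2(q^+,\tilde q)-W_2^2(q',\tilde q)$. The lemma is the sum of these three bounds.
\end{proof}

\begin{theorem}[\cite{kg,nesterov}]\label{t:opt}
Let $\Phi=\Phi_0+Q$, where $\Phi_0$ is $1$-strongly convex and $Q$ is a known convex quadratic. Suppose that a point within distance $R$ of the minimizer is given. A point within distance $\eta$ of the minimizer can be found
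\begin{enumerate}[(a)]
\item with $C\sqrt\kappa\log(2+\kappa R/\eta)$ gradient queries, if $\Phi_0$ is $\kappa$-smooth;
\item with $C_r\big(1+(\rho R^{r-1})^{2/(3r+1)}\big)\log(2+R/\eta)$ queries of order $r\ge2$, if $\nabla^r\Phi$ is $\rho$-Lipschitz.
\end{enumerate}
\end{theorem}
Part (b) is obtained by restarting the method of \cite{kg}, which reaches objective gap $\zeta$ in $C_r(1+(\rho R^{r+1}/\zeta)^{2/(3r+1)})$ queries. With $\zeta=R^2/8$, each run halves the bound on the distance to the minimizer.

\end{document}
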